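# When Steady States Decide Shifted Passivity and Stability of Quadratic Affine Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shifted passive system has a steady-state relation that is monotone at the operating point, and a globally stable system has only one equilibrium. We ask when these static necessary conditions are sufficient. We consider port-Hamiltonian systems with positive definite quadratic Hamiltonian, affine interconnection matrix, and constant positive definite dissipation. We determine all nonlinearities for which the answer is affirmative for every constant interconnection term, dissipation matrix, and constant disturbance. Uniqueness of the equilibrium always implies global asymptotic stability if and only if the system is linear, is planar, or is three-dimensional with the nonlinearity of a rigid body. Strong monotonicity at a nondegenerate operating point always implies shifted passivity if and only if the nonlinearity and the ports belong to one of four explicit types. Unless the system is linear, these types have at most two unactuated states. As applications, we obtain the exact condition for global stability of a damped rigid body under an arbitrary constant torque, and a 6th order synchronous generator that has an increasing torque-speed curve but is not shifted passive.

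## 1. Introduction

Physical systems are usually operated at nonzero steady-state values of their port variables. The relevant form of passivity is then passivity with respect to the deviations from those values, known as shifted passivity. Port-Hamiltonian (pH) systems with convex Hamiltonian and constant matrices have this property [2], but a state-dependent interconnection matrix can destroy it.

Monshizadeh, Monshizadeh, Ortega and van der Schaft [1] gave conditions under which the shifted Hamiltonian remains a storage function. For quadratic affine pH systems their condition is a constant matrix inequality, whose strict version also certifies global stability. It is only sufficient, and reducing its conservatism was left open.

Necessary conditions are easy to find. Shifted passivity forces monotonicity of the steady-state relation at the operating point [3, 4], and global stability forces uniqueness of the equilibrium. Neither condition involves the transients. This raises the question studied here: *for which quadratic affine pH systems do the steady states already decide shifted passivity and global stability?*

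Earlier work approaches these properties through certificates. Hill–Moylan conditions for Bregman storage functions are given in [4], and pH systems defined by monotone relations are treated in [5]. Quadratic forms conserved by the nonlinearity give sufficient conditions for stability and boundedness in [6, 7], in the spirit of the energy-Casimir method [8]. Globally stable planar quadratic systems are characterized in [9], so the planar case below is included for completeness. In growing dimension, deciding global stability is coNP-hard already for a family of partially damped quadratic systems [10]. The rigid body with torque along a principal axis is a classical Lorenz-type system, see [11, 12].

We answer the question completely for constant positive definite dissipation. The nonlinearity and the ports are fixed, and all remaining coefficients are arbitrary. Propositions 5 and 9 give the classification for shifted passivity, and Propositions 10 and 11 give the one for stability. In particular, a rigid body with positive definite linear damping and any constant torque is globally asymptotically stable exactly when its equilibrium is unique. No other nonzero nonlinearity of the class in dimension three or higher has this property.

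The positive results combine energy-Casimir functions with classical theorems of Finsler and Calabi. The key observation is that a direction which defeats all these functions can be rescaled to a second steady state. The negative results exhibit trajectories, and therefore exclude every storage or Lyapunov function.

Section 2 formulates the problem, and Section 3 contains the two classifications. The generator and the rigid body of [1] are treated in Section 4. Section 5 concludes.

**Notation.** For a subspace $Z$, the orthogonal projection of $x$ onto $Z$ is $x_Z$, and $A_{ZZ}$, $A_{ZY}$ denote blocks of a matrix $A$. The Jacobian of $N$ is $N'$. The rotation of a plane by $90^\circ$ is $E$, the imaginary unit is $j$, and $\zeta^*$ is the conjugate transpose. A multiple of a vector may be zero.

## 2. Problem Formulation

Consider the quadratic affine pH system

$$\dot x=\Big(J_0+\sum_{i=1}^n x_iJ_i-R\Big)Qx+Gu+d,\qquad y=G^\top Qx. \tag{1}$$

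The matrices $J_i$ are skew-symmetric, $Q$ and $R$ are symmetric positive definite, $G$ has full column rank $m\ge1$, and $d$ is a constant disturbance. Linear changes of the state and port variables that preserve $u^\top y$ bring (1) to the form

$$\dot x=(J_0-R)x+N(x)+u+d,\qquad y=x_Y,\qquad u\in Y, \tag{2}$$

where $N(x)=\sum_i x_iJ_ix$ and $Y$ is an $m$-dimensional subspace. Let $Z:=Y^\perp$, and let $k:=n-m$ be the number of unactuated states. We call $(N,Y)$ the *structure* and $(J_0,R,d)$ the *data*.

We have $x^\top N(x)=0$. Replacing $x$ by $x+\xi$ and collecting the terms quadratic in $\xi$ gives

$$\xi^\top N'(x)\xi=-x^\top N(\xi). \tag{3}$$

Fix a steady state $(\bar x,\bar u)$ with output $\bar y$, and let $\xi:=x-\bar x$, $\tilde u:=u-\bar u$, $\tilde y:=y-\bar y$. Then

$$\dot\xi=A\xi+N(\xi)+\tilde u,\qquad A:=J_0-R+N'(\bar x), \tag{4}$$

$$\tfrac{d}{dt}\tfrac12\|\xi\|^2=q(\xi)+\tilde u^\top\tilde y,\qquad q(\xi):=\xi^\top A\xi=-\xi^\top R\xi-\bar x^\top N(\xi). \tag{5}$$

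The matrix inequality of [1] says that $q\le0$. We use three elementary properties, familiar from the study of boundedness [13].

* **(P1)** If $\xi\neq0$ and $N(\xi)=0$, then $q(\xi)<0$.
* **(P2)** If $\xi^\top A\xi+\bar x^\top N(\xi)$ is negative definite, then $A$ is the matrix in (4) for some data. Indeed, define $R$ by (5), define $J_0$ by (4), and choose $d$ to make $(\bar x,0)$ a steady state.
* **(P3)** Under a constant input, all solutions enter and remain in a fixed ball, since $\frac{d}{dt}\frac12\|x\|^2=-x^\top Rx+(u+d)^\top x$.

**Definition 1.** The system is *shifted passive* at $(\bar x,\bar u)$ if some $C^1$ function $S\ge0$ satisfies $\dot S\le\tilde u^\top\tilde y$ for all $(x,u)$. It is *strictly shifted passive* if some $C^2$ function $S\geq0$ vanishing at $\bar x$ satisfies $\dot S\le\tilde u^\top\tilde y-\epsilon\|\xi\|^2$ with $\epsilon>0$.

**Definition 2.** The steady state $(\bar x,\bar u)$ *passes the static test* if $A$ is nonsingular and, for some $\epsilon>0$,

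$$(u-\bar u)^\top(y-\bar y)\ge\epsilon\|x-\bar x\|^2\quad\text{at every steady state }(x,u).$$

By (4) and (5), this inequality is equivalent to

$$q(\xi)\le-\epsilon\|\xi\|^2\quad\text{whenever}\quad (A\xi)_Z+N_Z(\xi)=0. \tag{6}$$

Strict shifted passivity implies the static test. The inequality follows from $\dot S=0$ at steady states. Nonsingularity follows from $\xi^\top\nabla^2S(\bar x)A\xi\le-\epsilon\|\xi\|^2$.

We seek the structures for which the converse holds for all data, and those for which a unique equilibrium is globally asymptotically stable (GAS) for all data. We need two classical facts.

**Lemma 3.** *Let $q$ and $p$ be quadratic forms on $\mathbb R^n$.*

1. *(Finsler [14]) If $q(\xi)<0$ whenever $\xi\ne0$ and $p(\xi)=0$, then $q+\mu p$ is negative definite for some $\mu\in\mathbb R$.*
2. *(Finsler [14], Calabi [15]) If $n\ge3$ and the forms have no common zero other than the origin, then some linear combination of them is negative definite.*

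## 3. Main Results

### 3.1. Shifted passivity

**Definition 4.** The structure $(N,Y)$ is

* of *type (a)* if $N\equiv0$ or $k=0$;
* of *type (b)* if $k=1$ and $N_Z\not\equiv0$;
* of *type (c)* if $k=2$, $N_Z\not\equiv0$, and $x_Z^\top CN_Z(x)\equiv0$ for some invertible symmetric map $C$ of $Z$;
* of *type (d)* if some unit vector $e\in Z$ satisfies $e^\top N\equiv0$ and $N=0$ on $e^\perp$, and either $k=1$, or $k=2$ and $N_Z\not\equiv0$.

We set $C=0$ for types (a) and (b), and $C=ee^\top$ for type (d).

**Proposition 5.** *Let the structure be of type (a), (b), (c) or (d). For all data, the system is strictly shifted passive at a steady state if and only if that steady state passes the static test. In that case it has a positive definite storage function*

$$S=\tfrac12\|\xi\|^2+\tfrac{\mu}{2}\,\xi_Z^\top C\xi_Z,\qquad\mu\in\mathbb R. \tag{7}$$

**Proof.** Assume the static test. Let $\mathcal D$ be the closure of the set of $\xi$ for which $(A\xi)_Z$ is a multiple of $N_Z(\xi)$. We claim that $q(\xi)\le-\epsilon\|\xi\|^2$ on $\mathcal D$.

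Let $(A\xi)_Z=-tN_Z(\xi)$. If $t\ne0$, then $t\xi$ is a steady state and (6) applies. Since $A$ is nonsingular, the steady states near the origin form a manifold with tangent space $\{\xi:(A\xi)_Z=0\}$. Hence the case $t=0$ follows by taking a limit, and the claim holds.

For type (a) with $k=0$ and for type (b), we have $\mathcal D=\mathbb R^n$, so $q$ is negative definite. For $N\equiv0$ this follows from (P1). For types (c) and (d), define $\phi(\xi):=\xi_Z^\top C(A\xi)_Z$. Since $\xi_Z^\top CN_Z(\xi)\equiv0$, the function (7) satisfies

$$\dot S=q+\mu\phi+\tilde u^\top\tilde y .$$

By Lemma 3, it suffices to show that $q<0$ at every nonzero zero of $\phi$.

*Type (d).* Here $N(x)=(e^\top x)\Gamma x$ with $\Gamma$ skew-symmetric and $\Gamma e=0$. Thus $N(e)=0$, and $e^\top Ae<0$ by (P1). The zeros of $\phi$ form the hyperplanes $e^\perp$ and $\mathcal P:=\{e^\top A\xi=0\}$. On $e^\perp$ we use (P1). If $k=1$, then $\mathcal P\subset\mathcal D$.

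If $k=2$, then $N_Z(x)=(e^\top x)\lambda(x)Ee$, where $\lambda$ is a nonzero linear form with $\lambda(e)=0$. As $e\notin\mathcal P$, we have $\mathcal P\ne\ker\lambda$. So either $\mathcal P=e^\perp$, or $N_Z\neq0$ on a dense subset of $\mathcal P$. In the latter case $\mathcal P\subset\mathcal D$.

*Type (c).* The identity $x_Z^\top CN_Z\equiv0$ gives $N_Z(x)=\lambda(x)ECx_Z$ for a nonzero linear form $\lambda$. We first show that $\phi$ does not vanish identically on $\ker\lambda$.

Suppose that $\lambda$ vanishes on $Z$. Then $A_{ZZ}=(J_0-R)_{ZZ}+\lambda(\bar x)EC$ has negative trace. If $\phi$ vanished on $Z$, then $CA_{ZZ}$ would be skew-symmetric, and $A_{ZZ}=C^{-1}(CA_{ZZ})$ would have zero trace.

Suppose instead that $\lambda$ does not vanish on $Z$. Then $z^\top N(z)=0$ on $Z$ makes $EC$ skew-symmetric, so we may take $C=I$. Consequently $\eta^\top N(\eta+z)=0$ for all $\eta\in Y$ and $z\in Z$. The terms linear in $\eta$ give $N_Y(z)=0$. A nonzero $z\in Z\cap\ker\lambda$ therefore has $N(z)=0$, and $\phi(z)=q(z)<0$.

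Now every zero of $\phi$ outside $\ker\lambda\cup Y$ lies in $\mathcal D$, because $(A\xi)_Z$ and $N_Z(\xi)\neq0$ are both orthogonal to $C\xi_Z\neq0$. Suppose that $\phi$ is indefinite, or that its zero set is a hyperplane. Then a dense part of the zero set is a smooth hypersurface. No open piece of it lies in $\ker\lambda\cup Y$, since $Y$ has codimension two and $\phi\not\equiv0$ on $\ker\lambda$. Hence the whole zero set lies in $\mathcal D$.

In the remaining case $\phi$ is semidefinite with zero set $Y$. Its cross terms $z^\top CA_{ZY}\eta$ then vanish, so $A_{ZY}=0$ and $Y\subset\mathcal D$.

For all four types we have obtained $\dot S\le\tilde u^\top\tilde y-\epsilon'\|\xi\|^2$ with $\epsilon'>0$. For $\tilde u=0$, (P3) and LaSalle's principle give $\xi(t)\to0$. Since $S$ decreases strictly along nonzero solutions, it is positive definite. ∎

**Remark 6.** For types (a) and (b), the strict matrix inequality of [1] is thus necessary for strict shifted passivity with any storage function. Also, the feedback $u=\bar u-K_P\tilde y+v$ with $K_P\ge0$ changes only the data. For all four types, the static test of the closed loop therefore identifies exactly which such gains enforce strict shifted passivity.

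### 3.2. Failure of the static test for all other structures

We obstruct shifted passivity by small periodic motions that deliver net shifted energy to the ports.

**Lemma 7.** *Suppose that $A_{ZZ}$ has no eigenvalue on the imaginary axis, and that*

$$(A\zeta)_Z=j\nu\zeta_Z,\qquad \operatorname{Re}\zeta^*A\zeta>0$$

*for some $\nu>0$ and $\zeta\in\mathbb C^n$. Then the system is not shifted passive, even locally around $(\bar x,\bar u)$.*

**Proof.** Prescribe $\xi_Y(t)=h\operatorname{Re}(\zeta_Ye^{j\nu t})$ with $h$ small. The operator $\frac d{dt}-A_{ZZ}$ is invertible on functions of period $2\pi/\nu$. By the implicit function theorem, the $Z$-component of (4) has a periodic solution with

$$\xi(t)=h\operatorname{Re}(\zeta e^{j\nu t})+O(h^2).$$

The $Y$-component defines a periodic input $\tilde u=O(h)$. By (5), the mean of $\tilde u^\top\tilde y$ is $-\frac{h^2}{2}\operatorname{Re}\zeta^*A\zeta+O(h^3)<0$. The mean of $\dot S$ is zero for every function $S$. ∎

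Next we reduce the search for such a motion to a plane. A triple $(b,c,\sigma)$ with $b,c\in\mathbb R^n$ and $\sigma>0$ is *admissible* if one of the following holds:

* **(I)** $b_Y\ne0$, $c\in Z$, the vectors $b_Z,c$ are orthonormal, and $\sigma\ne1$;
* **(II)** $b_Y$ and $c_Y$ are linearly independent.

For $\xi=\alpha b+\beta c$ in the plane $\Pi:=\operatorname{span}(b,c)$, put

$$\ell(\xi):=\beta b_Z-\sigma^2\alpha c_Z .$$

Let $W\subset Z$ be the span of the values of $N_Z$. We call $\xi$ *transversal* if $\ell(\xi)\notin W$, or if $\ell(\xi)$ and $N_Z(\xi)$ are linearly independent.

**Lemma 8.** *Let $(b,c,\sigma)$ be admissible, and let $q_0$ be a quadratic form on $\Pi$ such that*

1. *$q_0\le-\bar x^\top N$ on $\Pi$ for some $\bar x\in\mathbb R^n$;*
2. *$q_0(b)+\sigma^2q_0(c)>0$;*
3. *every $\xi\in\Pi$ with $q_0(\xi)>0$ is transversal.*

*Then, for some data, there is a steady state that passes the static test and satisfies the hypotheses of Lemma 7.*

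*In particular, this conclusion holds if $N(b)\neq0$ and, for all small $\sigma$, the triple is admissible and the vectors $b+\beta c$ with $|\beta|<2\sigma$ are transversal.*

**Proof.** We first construct a skew-symmetric $\Omega$ with $(\Omega\xi)_Z=\ell(\xi)$ on $\Pi$. In case (I), take

$$\Omega=wc^\top-cw^\top,\qquad w=b_Z+(\sigma^2-1)b_Y/\|b_Y\|^2 .$$

In case (II), take $\Omega_{YY}=0$ and $\Omega_{ZZ}=0$, and let $\Omega_{ZY}$ send $b_Y$ to $-\sigma^2c_Z$ and $c_Y$ to $b_Z$. In both cases $j\sigma$ is not an eigenvalue of $\Omega_{ZZ}$, and $\zeta_0:=b+j\sigma c$ satisfies $(\Omega\zeta_0)_Z=j\sigma(\zeta_0)_Z$.

Define a symmetric matrix $\Sigma$ by

$$\xi^\top\Sigma\xi=q_0(\xi_\Pi)-2\delta\|\xi_\Pi\|^2-T\|\xi-\xi_\Pi\|^2 .$$

By condition 2, we can fix $\delta>0$ with $\zeta_0^*\Sigma\zeta_0>0$. By condition 1, the form $\xi^\top\Sigma\xi+\bar x^\top N(\xi)$ is negative definite for large $T$.

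Let $\mathcal O$ be the open set of pairs $(\Omega',\xi)$ such that $(\Omega'\xi)_Z\notin W$, or $(\Omega'\xi)_Z$ and $N_Z(\xi)$ are linearly independent. As $T\to\infty$, the compact sets

$$\mathcal K:=\{\xi:\ \|\xi\|=1,\ \xi^\top\Sigma\xi\ge-\delta\}$$

decrease to a subset of $\{\xi\in\Pi:q_0(\xi)\ge\delta\}$. By condition 3, we can fix a large $T$ with $\{\Omega\}\times\mathcal K\subset\mathcal O$.

Now set $A=K\Omega+\Sigma-\theta I$, where $\theta\in[0,1/K]$ is chosen so that $A_{ZZ}$ has no eigenvalue on the imaginary axis. By (P2), this matrix arises from some data. Since $A/K\to\Omega$, for large $K$ no $\xi\in\mathcal K$ has $(A\xi)_Z$ equal to a multiple of $N_Z(\xi)$. Hence every nonzero steady state of (4), and every nonzero vector of $\ker A$, satisfies $q(\xi)<-\delta\|\xi\|^2$. For a vector of $\ker A$ this is impossible, so the static test is passed.

To verify the hypotheses of Lemma 7, take $\nu=K\sigma$, $\zeta_Y=(\zeta_0)_Y$ and $\zeta_Z=(j\nu I-A_{ZZ})^{-1}A_{ZY}\zeta_Y$. Then $\zeta\to\zeta_0$ as $K\to\infty$. Thus $\operatorname{Re}\zeta^*A\zeta=\zeta^*\Sigma\zeta-\theta\|\zeta\|^2>0$ for large $K$.

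For the last statement, take $q_0=\alpha^2-\beta^2/(4\sigma^2)$ and any $\bar x$ with $\bar x^\top N(b)=-2$. Conditions 1–3 hold for small $\sigma$. ∎

**Proposition 9.** *Let the structure be of none of the types (a)–(d). Then there are data and a steady state that passes the static test, at which the system is not even locally shifted passive.*

**Proof.** We have $N\not\equiv0$ and $k\ge1$. Cases 1, 2 and 3(iv) below use the last statement of Lemma 8.

*Case 1: some unit $e\in Z$ has $e^\top N\equiv0$ and $N\not\equiv0$ on $e^\perp$.* Choose $b\perp e$ with $N(b)\ne0$ and $b_Y\ne0$. If $k\ge2$, we can also arrange $\|b_Z\|=1$, and $c=e$ gives (I). If $k=1$, then $b$ and $N(b)$ are orthogonal vectors of $Y$, and $c=N(b)+e$ gives (II). In both situations $e^\top\ell(b+\beta c)=-\sigma^2$, so $\ell(b+\beta c)\notin W$.

Suppose that Case 1 does not apply and $W\ne Z$. For a unit $e\in Z\cap W^\perp$, we then have $N(x)=(e^\top x)\Gamma x$ with $\Gamma\neq0$ skew-symmetric. As $\operatorname{rank}\Gamma\ge2$, the only hyperplane on which $N$ vanishes is $e^\perp$. Hence $e$ is unique up to sign and $\dim W=k-1$. For $k\le2$ this is type (d). Since $k=1$ with $W=Z$ is type (b), two cases remain.

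*Case 2: $k\ge3$ and $N_Z\not\equiv0$.* Suppose first that $N_Z(b)$ and $b_Z$ are independent for some $b$. We may assume $b_Y\ne0$ and $\|b_Z\|=1$. Take a unit $c\in Z$ orthogonal to $N_Z(b)$ and $b_Z$. For small $\beta$, the vector $N_Z(b+\beta c)$ lies outside $\operatorname{span}(b_Z,c)$, while $\ell(b+\beta c)$ is a nonzero vector in that span. This gives transversality.

Otherwise $N_Z(x)$ and $x_Z$ are always dependent. Take $b,c$ as in (I) with $N_Z(b)\ne0$. For small $\beta$, the vector $N_Z(b+\beta c)$ is a nonzero multiple of $b_Z+\beta c$, which is independent of $\beta b_Z-\sigma^2c$.

*Case 3: $k=2$ and $W=Z$.* For $\eta\in Y$ and $z\in Z$, write

$$N_Z(\eta+z)=v(\eta)+L(\eta)z+(\kappa^\top z)Ez,$$

with $v$ quadratic, $L$ linear, and $\kappa\in Z$. Take $\eta\ne0$, $\|z\|=1$, $b=\eta+z$, $c=Ez$ and $\sigma\neq1$, so that (I) holds. Since $\xi^\top N(\xi)=0$, in the basis $(z,c)$ we have

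$$\det[N_Z(\xi),\ell(\xi)]=-\sigma^2\alpha z^\top N(\xi)-\beta c^\top N(\xi)=\alpha\,g(\xi),\qquad g:=(b-\sigma^2z)^\top N .$$

Using (3), we find $g(b)=-\sigma^2\rho$ and $g(c)=\gamma$, where

$$\rho:=z^\top v(\eta)+z^\top L(\eta)z,\qquad \gamma:=-c^\top L(\eta)c+(\sigma^2-1)\kappa^\top c .$$

The form $q_0=-g/\rho$ satisfies the conditions of Lemma 8 provided that

$$\rho\ne0,\qquad 0\le\gamma/\rho<1. \tag{8}$$

Indeed, condition 1 holds with equality, and $q_0(b)+\sigma^2q_0(c)=\sigma^2(1-\gamma/\rho)$. Moreover $q_0(c)\le0$, so $q_0(\xi)>0$ implies $\alpha g(\xi)\neq0$. There are four subcases.

(i) *$\kappa\ne0$.* The homogeneous polynomial $\rho(\eta,z)=z^\top N_Z(\eta+z)$ is not zero, since otherwise the structure is of type (c) with $C=I$. Choose $\eta$ and a unit $z$ with $\rho\ne0$ and $\kappa^\top c\ne0$. Scale $\eta$ down, so that $\rho\neq0$ and $c^\top L(\eta)c$ are both small. Every value of $\gamma/\rho$ in $[0,1)$ is then attained for some $\sigma>0$, and at most one of them requires $\sigma=1$.

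(ii) *$\kappa=0$ and $v\not\equiv0$.* Choose $z^\top v(\eta_0)\ne0$ and $\eta=t\eta_0$. Then $\gamma$ is linear in $t$, and $\rho$ has degree two. So (8) holds for large $t$ of a suitable sign.

(iii) *$\kappa=0$, $v\equiv0$, and $\operatorname{tr}L(\eta)>0$ for some $\eta$.* Here $\rho=\gamma+\operatorname{tr}L(\eta)$. If $c^\top L(\eta)c\le0$ for some unit $c$, then (8) holds. Otherwise, note that at $\sigma=1$ we have $-g(\xi)=\xi_Z^\top L(\eta)\xi_Z$, which is positive definite on $\Pi$. Thus $-g$ is also positive definite for some $\sigma\ne1$. Lemma 8 applies with $q_0$ a small positive multiple of $\alpha^2$.

(iv) *$\kappa=0$, $v\equiv0$, and all $L(\eta)$ are traceless.* Suppose that they are multiples of one matrix $L_0$. Then $L_0$ is invertible because $W=Z$, and the structure is of type (c) with $C=E^\top L_0$, which is excluded.

So the $L(\eta)$ span at least two dimensions in the three-dimensional space of traceless matrices. This span contains a nonzero symmetric matrix $L(\eta_1)$, and a matrix $L(\eta_2)$ that is not diagonal in the eigenbasis of $L(\eta_1)$. After ordering this basis and rescaling $\eta_1,\eta_2$,

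$$L(\eta_1)z_1=z_1,\qquad L(\eta_1)z_2=-z_2,\qquad L(\eta_2)z_1=\theta z_1+z_2 .$$

Now take $b=\eta_1+z_1$ and $c=\eta_2+z_2$, which satisfy (II). Then

$$N_Z(b+\beta c)=(1+\theta\beta)z_1+O(\beta^2),\qquad \ell(b+\beta c)=\beta z_1-\sigma^2z_2 .$$

For $|\beta|<2\sigma$, the determinant of these vectors is $-\sigma^2+O(\sigma^3)$, which is nonzero for small $\sigma$. ∎

### 3.3. Stability of the forced equilibria

We now hold the input constant and absorb it into $d$, so that only $N$ matters. By (3), for any orthonormal basis $e_1,\dots,e_n$,

$$\operatorname{div}N(x)=-x^\top\sum_iN(e_i). \tag{9}$$

For $n=3$ we can write $N(x)=x\times Mx$, and $\operatorname{div}N\equiv0$ holds exactly when $M$ is symmetric. This is Euler's rigid body nonlinearity, an identification that goes back to Obukhov [11].

**Proposition 10.** *Suppose that $N\equiv0$, or $n=2$, or $n=3$ and $\operatorname{div}N\equiv0$. For all data, an equilibrium is GAS if and only if it is the only equilibrium. If it is unique and $A$ is nonsingular, then it is globally exponentially stable, with a quadratic Lyapunov function.*

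**Proof.** Uniqueness is clearly necessary, and the case $N\equiv0$ follows from (P1). Let $\xi=0$ be the only equilibrium of $\dot\xi=A\xi+N(\xi)$. If $A\xi=-tN(\xi)$, then $t\xi$ is an equilibrium. Hence

$$A\xi\text{ is a multiple of }N(\xi)\quad\Longrightarrow\quad A\xi=0. \tag{10}$$

The map $N$ has a nonzero zero. For $n=2$ this follows from $N(\xi)=\lambda(\xi)E\xi$ with $\lambda$ linear, and for $n=3$ we take an eigenvector of $M$. By (P1), $q$ is negative somewhere, so $A\ne0$.

*Step 1: there is a quadratic form $V$ whose derivative $r=\dot V$ is a nonzero negative semidefinite quadratic form, and is negative definite if $A$ is nonsingular.*

Let $n=2$. If $\xi\ne0$ and $q(\xi)=0$, then $N(\xi)\ne0$ by (P1), and both $A\xi$ and $N(\xi)$ are orthogonal to $\xi$. By (10), the zero set of $q$ is $\ker A$, which is at most a line. So $q\le0$, and we take $V=\frac12\|\xi\|^2$.

Let $n=3$. The derivative of $\frac12\xi^\top M\xi$ is $p(\xi):=\xi^\top MA\xi$, so we look for $r$ among the linear combinations of $q$ and $p$. At a common zero $\xi\ne0$, the vector $A\xi$ is orthogonal to $\xi$ and $M\xi$, while $N(\xi)=\xi\times M\xi\ne0$ by (P1). By (10), the set of common zeros is $\ker A$.

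If $A$ has rank three, Lemma 3 gives a negative definite $r$.

If $A$ has rank two, let $v$ span $\ker A$. For $\eta\perp v$,

$$(q,p)(sv+\eta)=s\,\Theta\eta+(q,p)(\eta),\qquad\Theta\eta:=(v^\top A\eta,\ v^\top MA\eta).$$

Since $N(v)\ne0$, the vectors $v$ and $Mv$ are independent. They cannot both be orthogonal to the range of $A$, so $\Theta\ne0$. If $\Theta$ were invertible, a nonzero real zero of the binary cubic form $\det[\Theta\eta,(q,p)(\eta)]$ would give a common zero outside $\ker A$. Thus $\Theta$ has rank one.

After an invertible linear recombination, the two forms become $r(\eta)$ and $s\lambda(\eta)+r_1(\eta)$, with $\lambda\neq0$ linear. A zero of $r$ with $\lambda(\eta)\neq0$ would again give a common zero outside $\ker A$. So the binary form $r$ vanishes on at most one line. It is therefore nonzero and, up to sign, negative semidefinite.

If $A=wa^\top$ has rank one, then $q=(a^\top\xi)(w^\top\xi)$ and $p=(a^\top\xi)(w^\top M\xi)$. Every $\xi$ orthogonal to $w$ and $Mw$ is a common zero, and is hence orthogonal to $a$. So $a\in\operatorname{span}(w,Mw)$, and we take $r=-(a^\top\xi)^2$.

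*Step 2: the only solution that is bounded on all of $\mathbb R$ is zero.*

Let $\mathcal L$ be the proper subspace $\{r=0\}$. It suffices to prove the statement for solutions contained in $\mathcal L$. Indeed, both limit sets of any solution bounded on $\mathbb R$ consist of bounded solutions in $\mathcal L$. If they equal $\{0\}$, then $V$ is constant along the solution, which therefore lies in $\mathcal L$ itself.

A nonconstant solution confined to a line, or to a branch of a hyperbola, moves monotonically along it. If it were bounded on $\mathbb R$, it would join two distinct equilibria. This settles the case $\dim\mathcal L\le1$, and in particular $n=2$.

Let $n=3$ and $\mathcal L=a^\perp$. A solution in $\mathcal L$ lies on the conic

$$\{\xi\in\mathcal L:\ a^\top A\xi+a^\top N(\xi)=0\}.$$

By (9) and $a^\top N(a)=0$, the quadratic part of this equation is traceless on $\mathcal L$. If the equation is nontrivial, the conic is thus a hyperbola, two crossing lines, or a line. The solution is analytic, so it stays on one branch or line, and the preceding argument applies. If the equation is trivial, then $A$ and $N$ map $\mathcal L$ into itself. The planar case, which used only (P1), $\xi^\top N(\xi)=0$ and uniqueness, then applies on $\mathcal L$.

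*Step 3.* By (P3), the system has a compact global attractor. This attractor is Lyapunov stable and is the union of the orbits bounded on $\mathbb R$ [16]. By Step 2 it equals $\{0\}$, so the equilibrium is GAS. If $A$ is nonsingular, then $V$ decreases strictly to zero along nonzero solutions. It is therefore positive definite, and global exponential stability follows. ∎

**Proposition 11.** *For every $N$ not covered by Proposition 10, there are data for which the system has exactly one equilibrium, and its Jacobian has an eigenvalue with positive real part.*

**Proof.** We claim that there are orthonormal vectors $a,b,c$ with

$$\varkappa:=-a^\top\big(N(b)+N(c)\big)\neq0 .$$

For $n=3$ this follows from (9). For $n\ge4$, suppose that the claim is false. Then any orthonormal $a,b,c,c'$ satisfy

$$a^\top N(b)=-a^\top N(c)=a^\top N(c')=-a^\top N(b).$$

So $N(b)$ is orthogonal to $b^\perp$ as well as to $b$, which gives $N\equiv0$. This proves the claim.

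Fix $s$ with $s\varkappa>2$, and let $P_0$ be the orthogonal projector onto $\{a,b,c\}^\perp$. For $K>0$, choose

$$J_0=K(bc^\top-cb^\top),\qquad R=I+KP_0,\qquad d=sa-s^2N(a).$$

Then $\bar x=sa$ is an equilibrium, and

$$A=K\Lambda+A_0,\qquad\Lambda:=bc^\top-cb^\top-P_0,\qquad A_0:=-I+sN'(a).$$

Every equilibrium satisfies $\|x\|^2\le x^\top Rx=d^\top x$, so the equilibria are bounded uniformly in $K$. Suppose that there are equilibria $\bar x+\xi_K$ with $\xi_K\ne0$ along a sequence $K\to\infty$. Dividing $A\xi_K+N(\xi_K)=0$ by $K\|\xi_K\|$ gives $\Lambda\xi_K/\|\xi_K\|\to0$. Hence $\xi_K/\|\xi_K\|\to\pm a$ along a subsequence. However,

$$0=q(\xi_K)\le-\|\xi_K\|^2-s\,a^\top N(\xi_K).$$

Dividing by $\|\xi_K\|^2$ and using $a^\top N(a)=0$ gives $0\le-1$. So the equilibrium is unique for large $K$.

The matrix $\Lambda$ is normal and has the simple eigenvalue $j$, with unit eigenvector $\zeta=(b+jc)/\sqrt2$. Thus $A$ has an eigenvalue $jK+\zeta^*A_0\zeta+O(1/K)$. By (3), its real part tends to $-1+s\varkappa/2>0$. ∎

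**Remark 12.** After the usual shift of the third variable, the Lorenz equations with positive parameters have the form (2), with $N(x)=(0,-x_1x_3,x_1x_2)$. Proposition 10 therefore applies to them under arbitrary constant forcing in all three equations.

## 4. Case Studies

### 4.1. Synchronous generator (6th order model) connected to a resistor

Consider the generator of [1] with constant field voltage $V_f$, the torque $\tau$ as input, and the speed $\omega$ as output. Here $k=5$, so Proposition 9 applies. Its proof uses a large matrix $J_0$, but the static test also fails within the physical model.

Let $\psi,I_s\in\mathbb R^2$ be the stator flux and current, $p$ the rotor momentum, and $D$ the friction coefficient. With unit total resistance in the stator circuit,

$$\dot\psi=-I_s+\omega E\psi,\qquad \tau=\dot p+D\omega+\omega\|\psi\|^2-\dot\psi^\top E\psi .$$

Set all self-inductances to one and decouple the $d$-axis damper. Couple the field winding and the $q$-axis damper to the stator with mutual inductances of magnitude $\mu<1$. For a parameter $\nu>0$, let their resistances be $R_f=2\nu$ and $R_{kq}=\nu/2$, and let $V_f=R_f/\mu$.

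The steady states are parametrized by the speed:

$$\psi=\frac{(1,\omega)^\top}{1+\omega^2},\qquad\tau=D\omega+\frac{\omega}{1+\omega^2}.$$

The state is a globally Lipschitz function of $\omega$, and the slope of $\tau$ is at least $D-1/8$.

The block $A_{ZZ}$ is Hurwitz. To see this, let $\Psi$ collect the five flux deviations at constant speed, and let $\mathcal R$ and $L$ be the resistance and inductance matrices. Then $\frac12\Psi^\top\mathcal R^{-1}\Psi$ has derivative $-\Psi^\top L^{-1}\Psi$. By the Schur complement formula, $\det A$ is a nonzero multiple of the slope of $\tau$. For $D>1/8$, every steady state therefore passes the static test.

Now linearize at $\bar\omega=\sqrt3$ and consider phasors at frequency $\nu$. Eliminating the rotor currents gives $\hat I_s=P\hat\psi$, where $P=\operatorname{diag}(P_d,P_q)$ and

$$P_d^{-1}=1-\frac{j\mu^2}{2+j},\qquad P_q^{-1}=1-\frac{j\mu^2}{\frac12+j}.$$

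As $\mu\to1$ and $\nu\to0$, we have $P_d\to1+j/2$ and $P_q\to1+2j$. The ratio $\hat\tau/\hat\omega$ tends to

$$D+\|\bar\psi\|^2+2\bar\omega\,\bar\psi^\top(P-\bar\omega E)^{-1}E\bar\psi
=D+\frac14-\frac38\cdot\frac{8+3j}{6+5j},$$

whose real part is $D-67/488$. The state phasor $\zeta$, in the coordinates of (2), satisfies $\operatorname{Re}\zeta^*A\zeta=-|\hat\omega|^2\operatorname{Re}(\hat\tau/\hat\omega)$.

Thus Lemma 7 applies when $1/8<D<67/488$, $\mu$ is close to one, and $\nu$ is small. This generator has a strictly increasing torque-speed curve, but it is not shifted passive at $\bar\omega=\sqrt3$.

### 4.2. Controlled rigid body under constant disturbances

Let $\mathbb I=\operatorname{diag}(m_x,m_y,m_z)>0$ be the inertia matrix. The proportionally controlled body of [1] obeys

$$\mathbb I\dot\omega=(\mathbb I\omega)\times\omega-R\omega+d. \tag{11}$$

Its nonlinearity is divergence-free, so Proposition 10 gives the following result.

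**Corollary 13.** *For every $\mathbb I>0$, $R>0$ and $d\in\mathbb R^3$, system (11) has a GAS equilibrium if and only if it has exactly one equilibrium.*

Let $R=\operatorname{diag}(r_x,r_y,r_z)$, and put $c_x=m_y-m_z$, $c_y=m_z-m_x$ and $c_z=m_x-m_y$. For fixed $\omega_x=w$, the last two equilibrium equations are linear, with determinant $\Delta(w)=r_yr_z-c_yc_zw^2$. Eliminating $\omega_y$ and $\omega_z$ gives

$$(r_xw-d_x)\Delta(w)^2=c_x(r_zd_y+c_yd_zw)(r_yd_z+c_zd_yw). \tag{12}$$

Suppose that no real root of $\Delta$ solves (12). Then global stability holds exactly when (12), an equation of degree at most five, has only one real solution.

For example, take $\mathbb I=\operatorname{diag}(1,2,3)$, $R=I$ and $d_y=d_z=\frac12$. Equation (12) becomes

$$d_x=w+\frac{(1+2w)(1-w)}{4(1+2w^2)^2}.$$

The derivative of the right-hand side, multiplied by $4(1+2w^2)^3$, equals

$$1+(2-3w)^2+w^2(9+8w+48w^2)+32w^6>0 .$$

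Hence the body is GAS for every $d_x$. The matrix inequality of [1] requires $|\bar\omega_x|<2$, and so certifies only a bounded range of $d_x$.

In the classical case $d_y=d_z=0$, any further equilibrium has $\Delta(w)=0$ and $d_x=r_xw+(1+c_z/c_y)r_y\omega_y^2/w$ with $\omega_y\neq0$. Corollary 13 then recovers the exact condition

$$r_x^2r_yr_z\ge d_x^2(m_z-m_x)(m_x-m_y),$$

to be compared with the sufficient condition $r_x^2r_yr_z>d_x^2(m_z-m_y)^2/4$ of [1].

Finally, add control torques $Gu$ with output $G^\top\omega$ to a nonspherical body. In the coordinates $x=\mathbb I^{1/2}\omega$, the map $N$ is proportional to $(c_xx_2x_3,\,c_yx_3x_1,\,c_zx_1x_2)$, and at most one coefficient vanishes. With two or three independent torques, the structure is of type (a), (b) or (d). With one torque along a principal axis, it is of type (c) or (d).

Comparing coefficients shows that every quadratic form conserved by $N$ is a combination of $\|x\|^2$ and $x^\top\mathbb Ix$. The kernel of a nonzero combination contains only principal directions. Hence a single torque along any other axis gives none of the four types. By Propositions 5 and 9, the static test is conclusive for all data exactly when there are at least two torques or the torque axis is principal.

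## 5. Conclusion

For quadratic affine pH systems with constant positive definite dissipation, we have identified all structures whose steady states decide strict shifted passivity, or global stability, for every choice of data. For passivity there are four types, and the shifted Hamiltonian needs at most one correction by a conserved quadratic form. For stability, the rigid body is the only nonlinear structure beyond the plane.

The negative results allow arbitrary constant interconnection and dissipation matrices, so they do not exclude exact static criteria for restricted families of data. The corresponding classifications for $J_0=0$ and for semidefinite dissipation are not settled here.
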